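\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage[margin=2.67cm]{geometry}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{assumption}{Assumption}

\title{An Elementary Proof of the Condition Number Asymptotics for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of quantum algorithms for Gaussian Process Regression is governed by the condition number of a regularised kernel matrix. Lowe, Kim and Bondesan proved that this number almost surely grows linearly with the sample size, and identified the constant. We give a short, self-contained proof of their theorem under its original hypotheses. The idea is to square both the kernel matrix and the integral operator, and to compare each with an operator in which only one argument of the kernel has been sampled. The probabilistic work then reduces to one scalar fourth moment. No eigenfunction expansion, feature space or limit theorem is needed, and the proof also gives an error bound at every sample size.
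\end{abstract}

\section{Introduction}

Many proposed quantum speedups in machine learning rest on solving a linear system, and they survive only if that system is well conditioned. Lowe, Kim and Bondesan \cite{LKB} showed that the system in Gaussian Process Regression (GPR) is not. Their main theorem says that, for a bounded kernel and $m$ independent inputs from a fixed distribution, its condition number is asymptotically a constant multiple of $m$.

Nearly all of the difficulty lies in showing that the largest eigenvalue of the kernel matrix, divided by $m$, tends to that of an integral operator. In \cite{LKB} this is obtained by adapting a theorem of Koltchinskii and Gin\'e \cite{KG}. In this paper we prove it from first principles, assuming no regularity of the kernel beyond measurability.

The argument can be summarised in one line. Let $K_m$ be the kernel matrix, $T$ the integral operator, and $S$ the operator obtained by sampling just one argument of the kernel. Then
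\[
\norm{K_m/m}^2\;\approx\;\norm{S^*S}\;=\;\norm{SS^*}\;\approx\;\norm{T}^2 .
\]
Both errors are described by the same function, which is an ordinary sample mean minus its expectation. The complete proof is in Section \ref{sec:methods}.

\subsection{Gaussian Process Regression and Quantum Algorithms}

Given inputs $x_1,\dots,x_m$, outputs $\mathbf y$, a covariance kernel $k$ and a noise variance $\sigma^2$, GPR predicts the value
\[
\mathbf k_*^\top (K_m+\sigma^2I)^{-1}\mathbf y
\]
at a new point $x_*$, where $K_m=[k(x_i,x_j)]_{i,j}$ and $\mathbf k_*=[k(x_i,x_*)]_i$ \cite{RW}. Quantum algorithms for this task have been given by Zhao et al.\ \cite{Zhao}, Chen et al.\ \cite{Chen} and Farooq et al.\ \cite{Farooq}. Each runtime bound contains a positive power of the condition number, so its linear growth removes any exponential saving from these bounds. A detailed assessment is given in \cite{LKB}.

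\subsection{Previous Results on Kernel Matrix Eigenvalues}

We know of three established routes to the convergence of the eigenvalues.

Koltchinskii and Gin\'e \cite{KG} expand the kernel in eigenfunctions and treat a finite truncation first. They control the remainder with the Hoffman--Wielandt inequality and the strong law for $U$-statistics. Adamczak and Bednorz \cite{AB} shorten this proof and extend it to Markov chains. A second route comes from graph limits, where Borgs et al.\ \cite{BCLSV} obtain convergence of eigenvalues from that of cycle densities, which are traces of powers. The third, and the shortest where it applies, is that of Rosasco, Belkin and De Vito \cite{RBD}. They average rank one operators on a separable reproducing kernel Hilbert space and apply a concentration inequality for Hilbert space valued variables. The hypotheses of \cite{LKB} do not guarantee separability, as Section \ref{sec:example} shows.

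Our method is closest to work in randomised linear algebra. The device of sampling one index of a matrix, exchanging $S^*S$ for $SS^*$, and then sampling the other index is due to Frieze, Kannan and Vempala \cite{FKV}; see also \cite{DKM}. Bhattacharjee et al.\ \cite[Appendix G]{BDDMR} likewise estimate the singular values of a matrix with bounded entries from sampled rows and columns. In these arguments the second index receives a fresh sample, whereas a kernel matrix uses the same points twice. What we add is the observation that this reuse is harmless when the error is estimated entry by entry, since it affects at most two of the $m$ summands in any entry. The use of fourth moments to obtain almost sure convergence is taken from Cantelli's classical proof of the strong law.

\section{Results}

\subsection{Main Theorems}

Let $(\chi,\mu)$ be any probability space. Throughout, $k:\chi^2\to\mathbb R$ is measurable, symmetric and positive semi-definite, meaning that all of its Gram matrices are positive semi-definite. We assume that its diagonal is bounded, $k(x,x)\le B$. The $2\times2$ Gram determinants then give
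\begin{equation}\label{eq:bounded}
|k(x,y)|\le\sqrt{k(x,x)k(y,y)}\le B .
\end{equation}
In particular $k\in L_2(\chi^2,\mu^2)$, so
\[
Tf(x)=\int k(x,y)f(y)\dmu(y)
\]
defines a compact self-adjoint operator on the real space $L_2(\mu)$. We write $\lambda_1$ for its largest eigenvalue.

Let $K_m$ be the Gram matrix of $m$ independent points with law $\mu$, and let $\tilde\lambda_{1,m}\ge\dots\ge\tilde\lambda_{m,m}\ge0$ be its eigenvalues. For $\sigma>0$ the matrix $K_m+\sigma^2I$ has condition number
\[
\kappa_{m,\sigma}=\frac{\tilde\lambda_{1,m}+\sigma^2}{\tilde\lambda_{m,m}+\sigma^2}.
\]
As in \cite{LKB}, the main theorem concerns a data set that grows one point at a time.

\begin{assumption}[Nested Data]
There is a single sequence $X_1,X_2,\dots$ of independent points with law $\mu$ such that $K_m=[k(X_i,X_j)]_{i,j=1}^m$ for every $m$.
\end{assumption}

\begin{theorem}[{Lowe, Kim and Bondesan \cite[Theorem 1]{LKB}}]\label{thm:main}
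Let $k$ be as above, with $\lambda_1\ne0$, and let the data be nested. Then $C=\lim_{m\to\infty}\tilde\lambda_{m,m}$ exists and lies in $[0,B]$ for every outcome. With probability 1, for all $\sigma>0$,
\[
\lim_{m\to\infty}\frac{C+\sigma^2}{\lambda_1m}\,\kappa_{m,\sigma}=1 .
\]
\end{theorem}

We deduce this from a quantitative statement about the largest eigenvalue.

\begin{theorem}\label{thm:top}
Let $k$ be as above. For every $m\ge1$,
\[
\E\left|\bigl(\tilde\lambda_{1,m}/m\bigr)^2-\lambda_1^2\right|^4\le\frac{(16B^2)^4}{m^2}.
\]
Consequently $\tilde\lambda_{1,m}/m\to\lambda_1$ almost surely, whether or not the data are nested.
\end{theorem}

This also gives linear bounds on the condition number at a fixed sample size.

\begin{corollary}\label{cor}
Suppose $\lambda_1\neq0$ and $\sigma>0$. With probability at least $1-(32B^2/\lambda_1^2)^4m^{-2}$,
\[
\frac{\lambda_1}{2(B+\sigma^2)}\,m\;\le\;\kappa_{m,\sigma}\;\le\;1+\frac{B}{\sigma^2}\,m .
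\]
Hence $\kappa_{m,\sigma}\in\Theta(m)$ almost surely, even if the data are redrawn for each $m$.
\end{corollary}

Linear growth with redrawn data was observed numerically in \cite{LKB}. We have not tried to optimise the constants.

\subsection{A Worked Example}\label{sec:example}

The following kernel illustrates what a proof of Theorem \ref{thm:main} has to cover. Take $\chi=[0,1]$ with Lebesgue measure and
\[
k(x,y)=1+\mathbf 1_{\{x=y\}},
\]
the covariance of a random constant plus white noise. Here $T$ is the projection onto the constants, so $\lambda_1=1$. The sample points are almost surely distinct, and then $K_m$ is the all-ones matrix plus the identity. Therefore $C=1$ and
\[
\kappa_{m,\sigma}=\frac{m+1+\sigma^2}{1+\sigma^2}\qquad(m\ge2),
\]
in agreement with the theorem. This is a small variation on the example in Section S1 of \cite{LKB}. It answers the question asked there, by showing that $C$ can be positive for a kernel that does not vanish almost everywhere.

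Any feature map with $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$ has $\norm{\Phi(x)-\Phi(y)}^2=2$ for all $x\ne y$. A separable space can contain only countably many such vectors. This kernel therefore has no separable feature space, even after a null set is removed from $\chi$.

\section{Discussion}

Table \ref{table} lists what each route needs in order to show that $\tilde\lambda_{1,m}/m\to\lambda_1$. The first two involve an auxiliary parameter, a rank or a power, which is sent to infinity after $m$. The third avoids this by factorising $k$, at the price of constructing a feature space and doing probability with operators on it. It also needs a further argument for kernels such as the one above. Squaring removes these steps, because the kernel $\int k(x,z)k(z,y)\dmu(z)$ of $T^2$ is already factorised through $L_2(\mu)$.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.4}
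\begin{tabular}{|l|p{5.9cm}|p{4.7cm}|}
\hline
\textbf{Route} & \textbf{Analytic input} & \textbf{Probabilistic input}\\
\hline
Truncation \cite{KG,AB} & Eigenfunction expansion, finite rank case, Hoffman--Wielandt inequality & Strong laws for sums and for $U$-statistics\\
\hline
Traces \cite{BCLSV} & Trace formulas, recovery of eigenvalues from power sums & Convergence of sampled cycle densities of every length\\
\hline
Feature space \cite{RBD} & Separable reproducing kernel Hilbert space, operator valued integrals & Concentration in Hilbert space\\
\hline
This paper & $\norm{S^*S}=\norm{SS^*}$, Cauchy--Schwarz & One scalar fourth moment\\
\hline
\end{tabular}
\caption{Ingredients of four proofs that the largest eigenvalue converges.}
\label{table}
\end{table}

The other growth results of \cite{LKB} also follow from Theorem \ref{thm:top}. The Frobenius norm of $K_m+\sigma^2I$ is at least $\tilde\lambda_{1,m}$. When $K_m$ is invertible, its condition number is at least $\tilde\lambda_{1,m}/B$. Finally, some row of $K_m$ has at least $\tilde\lambda_{1,m}/B$ non-zero entries, since no eigenvalue exceeds the largest absolute row sum.

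Lemma 1 of \cite{LKB} asserts convergence of the whole spectrum. Theorem \ref{thm:main} does not need this, but we recover it in the supplementary material. We do not reprove the full theorem of \cite{KG}, which also covers unbounded kernels and eigenvalues of both signs.

\section{Methods}\label{sec:methods}

\subsection{Statement and Proof of Lemmas}

We write $\norm{\cdot}$ for the operator norm and use three textbook facts.
\begin{enumerate}
\item[(a)] A bounded operator $A$ between Hilbert spaces satisfies $\norm{A^*A}=\norm{AA^*}=\norm{A}^2$.
\item[(b)] By Cauchy--Schwarz, the norm of an integral operator is at most the $L_2$ norm of its kernel, and the norm of a matrix is at most its Frobenius norm.
\item[(c)] The norm of a positive semi-definite matrix or compact operator is its largest eigenvalue.
\end{enumerate}

Let $X_1,X_2,\dots$ be independent with law $\mu$. Fix $m$, let $K_m$ be the Gram matrix of the first $m$ points, and define
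\[
D(x,y)=\frac1m\sum_{l=1}^m k(x,X_l)k(X_l,y)-\int k(x,z)k(z,y)\dmu(z).
\]
By \eqref{eq:bounded} and Fubini's theorem, $D$ is defined everywhere, bounded, and jointly measurable in $x$, $y$ and the sample. We measure its size on the sample and under $\mu$ by
\[
U_m=\Bigl(\frac1{m^2}\sum_{i,j=1}^mD(X_i,X_j)^2\Bigr)^{1/2},
\qquad
V_m=\Bigl(\iint D(x,y)^2\dmu(x)\dmu(y)\Bigr)^{1/2}.
\]
We need two lemmas, of which the first is deterministic.

\begin{lemma}\label{lem:swap}
For every outcome, $\bigl|\norm{K_m/m}^2-\norm{T}^2\bigr|\le U_m+V_m$.
\end{lemma}

\begin{lemma}\label{lem:moment}
For all $i,j\ge1$, possibly equal and possibly larger than $m$,
\[
\E\,D(X_i,X_j)^4\le(8B^2)^4/m^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
Consider the operator $S:\mathbb R^m\to L_2(\mu)$ and its adjoint,
\[
Sv=\frac1{\sqrt m}\sum_{l=1}^mv_l\,k(\cdot,X_l),
\qquad
(S^*f)_l=\frac1{\sqrt m}\int k(X_l,z)f(z)\dmu(z).
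\]
The matrix $S^*S$ has entries $\frac1m\int k(X_i,z)k(z,X_j)\dmu(z)$, and $SS^*$ is the integral operator with kernel $\frac1m\sum_lk(x,X_l)k(X_l,y)$. Therefore
\begin{align*}
(K_m/m)^2-S^*S&\quad\text{is the matrix with entries }D(X_i,X_j)/m,\\
SS^*-T^2&\quad\text{is the integral operator with kernel }D.
\end{align*}
By (b),
\begin{equation}\label{eq:two}
\norm{(K_m/m)^2-S^*S}\le U_m,\qquad\norm{SS^*-T^2}\le V_m .
\end{equation}
Since $K_m$ and $T$ are self-adjoint, (a) and the triangle inequality show that the number $\norm{S^*S}=\norm{SS^*}$ is within $U_m$ of $\norm{K_m/m}^2$ and within $V_m$ of $\norm{T}^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Put
\[
Z_l=k(X_i,X_l)k(X_l,X_j)-\int k(X_i,z)k(z,X_j)\dmu(z).
\]
Then $|Z_l|\le2B^2$ and
\[
\E\,D(X_i,X_j)^4=\frac1{m^4}\sum_{p,q,r,s=1}^m\E[Z_pZ_qZ_rZ_s].
\]
Suppose some index $l\notin\{i,j\}$ occurs exactly once in $(p,q,r,s)$. Then $Z_l$ is the only factor involving $X_l$, and integrating over $X_l$ first shows that the term is zero.

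In each remaining quadruple, every index outside $\{i,j\}$ is repeated, so there are at most two distinct such indices. The quadruple thus lies in $\{i,j,a,b\}^4$ for some $a,b\in\{1,\dots,m\}$. This leaves at most $4^4m^2$ terms, each at most $(2B^2)^4$.
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:top}]
We first check that $T$ is positive semi-definite. For $f\in L_2(\mu)$ and every $n$,
\[
0\le\E\sum_{i,j=1}^nf(X_i)k(X_i,X_j)f(X_j)\le n(n-1)\langle f,Tf\rangle+nB\langle f,f\rangle ,
\]
which forces $\langle f,Tf\rangle\ge0$. Hence (c) gives $\lambda_1=\norm T$, as well as $\tilde\lambda_{1,m}=\norm{K_m}$.

Let $\Delta_m=(\tilde\lambda_{1,m}/m)^2-\lambda_1^2$. Its law does not depend on whether the data are nested, so to bound $\E\Delta_m^4$ we may build $K_m$ from $X_1,\dots,X_m$. By Cauchy--Schwarz,
\[
\E U_m^4\le\frac1{m^2}\sum_{i,j=1}^m\E\,D(X_i,X_j)^4,
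\qquad
\E V_m^4\le\E\iint D^4\dmu\dmu=\E\,D(X_{m+1},X_{m+2})^4,
\]
where the equality holds because $D$ is built from $X_1,\dots,X_m$ alone. Both quantities are at most $(8B^2)^4/m^2$ by Lemma \ref{lem:moment}. Lemma \ref{lem:swap} now gives
\begin{equation}\label{eq:fourth}
\E\Delta_m^4\le\E(U_m+V_m)^4\le8\bigl(\E U_m^4+\E V_m^4\bigr)\le\frac{(16B^2)^4}{m^2}.
\end{equation}
Thus $\sum_m\Delta_m^4$ has finite expectation and is almost surely finite. On that event $\Delta_m\to0$, and taking square roots gives $\tilde\lambda_{1,m}/m\to\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The eigenvalue $\tilde\lambda_{m,m}$ is the minimum of $v^\top K_mv$ over unit vectors $v$. Since the data are nested, appending a zero to a minimiser shows that $\tilde\lambda_{m+1,m+1}\le\tilde\lambda_{m,m}$. This sequence is non-negative and starts at $k(X_1,X_1)\le B$, so it has a limit $C\in[0,B]$. On the almost sure event of Theorem \ref{thm:top}, for every $\sigma>0$,
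\[
\frac{\kappa_{m,\sigma}}m=\frac{\tilde\lambda_{1,m}/m+\sigma^2/m}{\tilde\lambda_{m,m}+\sigma^2}\longrightarrow\frac{\lambda_1}{C+\sigma^2}.
\]
The limit is non-zero, and dividing by it completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
As $\operatorname{tr}K_m\le Bm$, we always have $\tilde\lambda_{1,m}\le Bm$ and $0\le\tilde\lambda_{m,m}\le B$. This gives the upper bound, and also the lower bound unless $\tilde\lambda_{1,m}<\lambda_1m/2$. In that case $|\Delta_m|\ge\lambda_1^2/2$, which by \eqref{eq:fourth} and Markov's inequality has probability at most $(32B^2/\lambda_1^2)^4m^{-2}$. These probabilities are summable, so the last claim follows from the Borel--Cantelli lemma.
\end{proof}

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\setcounter{section}{0}

\section{Convergence of the Whole Spectrum}

This section is not used above. List the eigenvalues $\lambda_n$ of $T$ and $a_{n,m}=\tilde\lambda_{n,m}/m$ of $K_m/m$ in decreasing order, padding with zeros where necessary. We show that
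\[
\sum_{n\ge1}(a_{n,m}-\lambda_n)^2\to0\qquad\text{almost surely,}
\]
which is Lemma 1 of \cite{LKB}.

We use Weyl's inequality: the $n$th largest eigenvalues of two compact positive semi-definite operators $A,A'$ on the same Hilbert space differ by at most $\norm{A-A'}$. The operators $S^*S$ and $SS^*$ have the same non-zero eigenvalues, with multiplicities. Applying Weyl's inequality to both parts of \eqref{eq:two} therefore gives, for every $n$,
\[
(a_{n,m}-\lambda_n)^2\le|a_{n,m}^2-\lambda_n^2|\le U_m+V_m .
\]
The right side tends to zero almost surely, because its fourth moments are summable by \eqref{eq:fourth}. Moreover $\sum_na_{n,m}=\operatorname{tr}K_m/m\le B$, so $\sum_n\lambda_n\le B$ by Fatou's lemma. Hence, almost surely,
\[
\sum_{n\ge1}(a_{n,m}-\lambda_n)^2\le\sqrt{U_m+V_m}\,\sum_{n\ge1}(a_{n,m}+\lambda_n)\le2B\sqrt{U_m+V_m}\longrightarrow0 .
\]

\end{document}
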